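\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tclq}{\mathrm{TCLQ}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\CS}{\textsc{CalibratedSearch}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Xm}{X^{\mathrm{main}}}
\newcommand{\Wc}{W^{\mathrm{com}}}

\title{The Exact Constant in the Transient Cost of Learning\\ for a Queue with Many Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler that does not know the speeds of its servers builds up a backlog while it learns them. Freund, Lykouris and Weng measure this effect by the Transient Cost of Learning in Queueing ($\tclq$), the largest excess in expected time-averaged queue length over all horizons. For one queue with $K$ servers and traffic slackness $\eps$, they place the minimax $\tclq$ between $\Omega(K/\eps)$ and $O(K\ln(K/\eps)/\eps)$, and they remark that matching constants would need a finer analysis.

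We remove the logarithm and find the constant. As $K\to\infty$ and $\eps\to0$, at any relative rate, the minimax $\tclq$ is $(c_\star/4+o(1))K/\eps$, where
\[
c_\star=\max_{0<b<1,\ u>0}\frac{2\,[\,1-e^{-bu}-b(1-e^{-u})\,]}{u}\approx0.213 .
\]
For a given arrival rate $\lambda$, the constant is $c_\star\lambda(1-\lambda)$. The lower bound applies to policies that are told $\lambda$ and $\eps$, while the upper bound is attained by a single policy that knows only $K$.
\end{abstract}

\section{Introduction}

In many service and communication systems, the only way to find out how well a server performs is to give it jobs. Each job given to a slow server delays the jobs behind it, so learning causes congestion even when the system has enough capacity.

The basic model of this situation has one queue and $K$ servers. A job arrives in each period with probability $\lambda$. The decision maker (DM) can use one server per period, and server $k$ completes a job with an unknown probability $\mu_k$. The best rate exceeds $\lambda$ by the \emph{traffic slackness} $\eps>0$. A DM who knew the rates would keep $O(1/\eps)$ jobs waiting on average.

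Freund, Lykouris and Weng \cite{FLW} introduced the $\tclq$ to describe how much worse a learning DM does at the worst horizon. For $K\ge2^{14}$ and $\eps\le1/4$, they prove that every policy has worst-case $\tclq$ at least $2^{-14}K/\eps$. They also prove that \textsc{UCB} has $\tclq$ at most $(323+64\ln K+128\ln(1/\eps))K/\eps$. The ratio of these bounds exceeds $10^6$ and is unbounded. This leaves two questions:

\smallskip
\emph{1. How large is the unavoidable transient cost of learning, including its constant?}

\emph{2. Does the DM pay more when the arrival rate and the slackness are also unknown?}

\subsection{Our contribution}

We answer both questions for systems with many servers in heavy traffic.

\paragraph{A sharp lower bound (Theorem~\ref{thm:lower}).} For each $\lambda$, every policy has $\tclq$ at least $(c_\star\lambda(1-\lambda)-o(1))K/\eps$ on some instance with slackness $\eps$. Instead of bounding the expected loss of service, the proof bounds the whole distribution of the time spent away from the fast server, by comparison with an exponential law.

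\paragraph{A parameter-free policy that matches it (Theorem~\ref{thm:upper}).} Our policy, \CS, has $\tclq$ at most $(c_\star\lambda(1-\lambda)+o(1))K/\eps$ for every vector of service rates. The bound is non-asymptotic and gives $O(K/\eps)$ for all $K$ and $\eps$. The policy tests random servers against a threshold near $\lambda-\kappa x$. Here $x$ measures the pace at which the tests themselves build backlog, and $\kappa\approx0.18$ is a universal constant. Calibrating the threshold to this pace reduces an arbitrary population of servers to the single number $x$.

\paragraph{Adaptation is free (Lemma~\ref{lem:fluid}).} One might expect a threshold that ignores $\eps$ to lose a constant factor for some values of $x/\eps$. A log-concavity argument shows that one choice of $\kappa$ stays within the minimax value for all of them. This remains true when the search may settle on a server that is barely faster than the arrivals.

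\subsection{Related work}

\begin{table}[h]
\centering
\caption{Worst-case $\tclq$ for one queue, with $K$ large and $\eps$ small. The first two rows are the guarantees as translated in \cite{FLW} and show only the dependence on $\eps$.}
\label{tab:survey}
\smallskip
\begin{tabular}{|c|c|c|}
\hline
paper & lower bound & upper bound\\ \hline
\cite{SSM} & & $\tilde O(1/\eps^4)$\\ \hline
\cite{KSJS} & $\tilde\Omega(\ln(1/\eps))$ & $\tilde O(1/\eps^2)$\\ \hline
\cite{FLW} & $2^{-14}K/\eps$ & $(323+64\ln K+128\ln(1/\eps))K/\eps$\\ \hline
\textbf{This work} & $(c_\star/4-o(1))K/\eps$ & $(c_\star/4+o(1))K/\eps$\\ \hline
\end{tabular}
\end{table}

The closest work is \cite{FLW}, whose model and metric we use; see Table~\ref{tab:survey}. That paper also treats multiple queues and networks, which we do not. Earlier papers \cite{KSJS,SSM} study how the excess queue length decays with time. Among later ones, Wijewardena, Asgari and Neely \cite{WAN} bound the time-averaged queue length for a continuum of transmission rates, using phases of increasing resolution to handle an unknown slackness. Lee and Kim \cite{LK} combine adversarial and stochastic guarantees, and Bae and Lee \cite{BL} treat context-dependent rates. To our knowledge, no earlier paper identifies a leading constant for the $\tclq$.

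Several of our ingredients are known. Repeating a one-sided sequential test on fresh candidates is the standard method in quickest search and in the most biased coin problem \cite{LPXG,CK}; see \cite{JHR} for unknown parameters. Those papers minimize the number of samples. Exploiting one server until a safety test fails appears in \cite{SSM,LK}. Guessing an unknown scale on a randomly shifted geometric grid is a common device in online algorithms \cite{CKM}. Our lower bound hides one good arm among identical ones, as in \cite{ACFS,FLW}, and uses the form of Fano's method given in \cite{GMS}. The new elements are the calibration rule, the inequality in Lemma~\ref{lem:fluid}, and an analysis whose error terms are uniform in the horizon and free of factors $\ln(1/\eps)$.

\section{Model: single-queue multi-server systems}

\subsection{Model dynamics}

We work in the model of \cite{FLW}. The variables $A(t)$ and $S_k(t)$, for $t\ge1$ and $k\le K$, are independent and Bernoulli with means $\lambda$ and $\mu_k$. Starting from $Q(1)=0$, the queue length follows
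\[
Q(t+1)=Q(t)-S_{J(t)}(t)+A(t).
\]
If $Q(t)>0$, the DM chooses a server $J(t)$. Otherwise $J(t)=\perp$, with $S_\perp(t)=\mu_\perp=0$. A policy bases its choice on past arrivals, on the outcomes of the servers it has used, and possibly on private randomness. We write $\mu^\star=\max_k\mu_k$, assume $\mu^\star>\lambda$, and let $\pi^\star$ be the policy that always uses a fixed fastest server $k^\star$.

\subsection{Objective: the Transient Cost of Learning in Queueing}\label{sec:objective}

The cost of a policy on an instance, and its worst-case cost, are
\begin{align*}
\tclq(\lambda,\bmu,\pi)&=\sup_{T\ge1}\frac1T\sum_{t=1}^T\E[Q(t,\pi)-Q(t,\pi^\star)],\\
\tclq(K,\eps,\pi)&=\sup_{\lambda,\bmu:\ \mu^\star\ge\lambda+\eps}\tclq(\lambda,\bmu,\pi).
\end{align*}

For upper bounds it is convenient to delete the idle periods. Call a period with $Q(t)>0$ a \emph{step}, and let $A_n$ and $S_n$ be the arrival and the service outcome in the $n$-th step. Whether a period is a step is known when it begins, so $A_n$ and $S_n$ are fresh Bernoulli variables. We may assume $\lambda>0$, so that there are infinitely many steps. For a real sequence $X$, padded with zeros if it is finite, define
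\[
W_n(X)=\max_{0\le k\le n}\sum_{i=k+1}^nX_i,\qquad V(X)=\sup_{T\ge1}\frac1T\sum_{n=1}^T\E W_n(X).
\]
We call $V(X)$ the \emph{cost} of $X$. Since $W_n=(W_{n-1}+X_n)^+$, induction shows that the queue length at the start of step $n+1$ is $1+W_n(A-S)$. The first $T$ periods contain at most $T$ steps, so
\begin{equation}\label{eq:steps}
\sup_{T\ge1}\frac1T\sum_{t=1}^T\E Q(t)\le1+V(A-S).
\end{equation}

The map $W_n$ is nonnegative, monotone and subadditive. Also, placing zeros in front of $X$ cannot increase $\sum_{n\le T}W_n(X)$. This gives a \emph{splitting rule}: if $X$ is written as a sum, or is cut at random times into consecutive pieces, then $V(X)$ is at most the total cost of the parts, each indexed from its own first step.

\section{Exact transient cost of learning for a single queue}

Let $(b_\star,u_\star)$ attain the maximum in
\begin{equation}\label{eq:cstar}
c_\star=\max_{0<b<1,\ u>0}\frac{2[1-e^{-bu}-b(1-e^{-u})]}{u},\qquad\text{and set}\quad\kappa=\frac{1-2b_\star}{2(1-b_\star)}.
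\end{equation}
Section~\ref{sec:fluid} shows that the maximum is attained and that $0<\kappa<1/2$. Numerically, $b_\star\approx0.39$, $u_\star\approx2.83$ and $\kappa\approx0.18$; no proof uses these values. Throughout, $C$ denotes a positive absolute constant that may change from one occurrence to the next.

\medskip
\noindent\textbf{Lower Bound.} The first theorem allows the policy to depend on $K$, $\lambda$ and $\eps$.

\begin{theorem}\label{thm:lower}
For every $K\ge2$, $\eps\in(0,1]$, $\lambda\in[0,1-\eps]$ and policy $\pi$, there is a vector $\bmu$ with $\mu^\star=\lambda+\eps$ such that
\[
\tclq(\lambda,\bmu,\pi)\ge\Big(c_\star\lambda(1-\lambda)-C\eps-\frac{C\ln K}{\sqrt K}\Big)\frac K\eps .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}; here is the idea. Give a random server the rate $\lambda+\eps$, and make all others slower by $\Delta=\eps/b$. No policy can locate the fast server noticeably sooner than an exponential time of rate $\rho\approx\Delta^2/(2K\lambda(1-\lambda))$. Until then the queue grows at speed $\Delta-\eps$, and afterwards it drains at speed at most $\eps$. Averaging over the horizon $u/\rho$ gives the expression in \eqref{eq:cstar}, multiplied by $\lambda(1-\lambda)K/\eps$.

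\medskip
\noindent\textbf{Upper Bound.} Our policy uses a large absolute constant $K_0$. If $K<K_0$, it treats each server as $K_0$ identical servers, so we describe it for $K\ge K_0$. It runs in epochs that share no data. An epoch has a resolution $\delta$ and a range $R$, with
\begin{equation}\label{eq:admissible}
K_0^{1/20}\le R\le K^{1/20},\qquad0<\delta\le R^{-20}.
\end{equation}
Its other parameters are
\[
\eta=(\ln R)^{-1/2},\qquad h=1/\eta,\qquad L=2\ln K,\qquad n_0=\lceil L/\delta^2\rceil,\qquad\bar g=\lceil R^3\rceil\delta .
\]
The epoch first computes an inflated estimate $\bl$ of the arrival rate, and then uses two subroutines.

A \emph{trial with offset} $g\in[0,\bar g]$ draws a server uniformly at random. It rounds the offset to $\tilde g=\delta\lfloor g/\delta+U\rfloor$, with a fresh uniform $U\in[0,1)$, and sets the threshold $\theta=\bl+\delta-\tilde g$. Thus
\begin{equation}\label{eq:theta}
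\bl-g\le\theta\le\bl-g+2\delta .
\end{equation}
The trial uses its server repeatedly and tracks $Z_n=\sum_{i\le n}(S_i-\theta)$, counting from its own first step. Its \emph{duration} $N$ is the first $n$ such that $Z_n\le-h$, or $Z_n\ge n_0(\tilde g+\delta)$, or $n=n_0$. It \emph{accepts} the server if $Z_N\ge n_0(\tilde g+\delta)$. Its \emph{charge} is $h+2+gN$.

An \emph{alarm} on a stream $X_1,X_2,\dots$ rings after step $\zeta=2\zeta'$ of that stream, where
\[
\zeta'=\inf\Big\{n:\sum_{i\le n}(X_i+\delta)\ge L/\delta\Big\}.
\]
The delay from $\zeta'$ to $2\zeta'$ makes the backlog at the ringing time easy to bound.

\begin{algo}[\CS]
Draw $\xi$ uniformly from $[0,1]$. Set $d_1=1/K_0$ and
\[
R_j=\min(K,1/d_j)^{1/20},\qquad d_{j+1}=d_j/R_j,\qquad\delta_j=d_jR_j^{-\xi}.
\]
For $j=1,2,\dots$, run the following epoch with $(\delta,R)=(\delta_j,R_j)$ until it ends, which may be never.
\begin{enumerate}
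\item \emph{Estimation.} Run the bandit algorithm MOSS (Fact~\ref{fact:moss}) for $n_0$ steps. Let $\bl$ be the average of the arrivals in these steps, plus $3\delta$.
\item \emph{Calibration.} For each $g\in\{0,\delta,\dots,\bar g\}$, run trials with offset $g$ until the sum of $N+1/\bar g$ over these trials reaches $Ln_0/\eta^2$. Let $\hat m(g)$ be their average duration, and interpolate $\hat m$ linearly on $[0,\bar g]$. Let $g_\circ$ be the smallest solution of $(1-\kappa)g\,\hat m(g)=\kappa h$, or $\bar g$ if there is none.
\item \emph{Search.} Run trials with offset $g_\circ$ until one accepts. If their total charge reaches $K/\delta$ with no acceptance, end the epoch.
\item \emph{Commitment.} Use the accepted server, and run an alarm on the stream $A_n-S_n$ of this stage. End the epoch when it rings.
\end{enumerate}
During stages 2 and 3, one further alarm runs on the stream $A_n-\bl$. If it rings, the epoch ends at once.
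\end{algo}

\begin{theorem}\label{thm:upper}
If $K_0$ is a large enough absolute constant, then for all $K\ge1$, $\eps\in(0,1]$ and $(\lambda,\bmu)$ with $\mu^\star\ge\lambda+\eps$, \CS{} satisfies
\[
\sup_{T\ge1}\frac1T\sum_{t=1}^T\E Q(t)\le\bigg(c_\star\lambda(1-\lambda)+\frac{C}{\sqrt{1+\ln\min(K,1/\eps)}}\bigg)\frac K\eps .
\]
In particular, the same bound holds for its $\tclq$.
\end{theorem}

Taking $\lambda=1/2$ in Theorem~\ref{thm:lower} and using $\lambda(1-\lambda)\le1/4$ in Theorem~\ref{thm:upper} gives the minimax value.

\begin{corollary}
As $\min(K,1/\eps)\to\infty$, we have $\inf_\pi\tclq(K,\eps,\pi)=(c_\star/4+o(1))K/\eps$, and \CS{} attains this value.
\end{corollary}

The proof of Theorem~\ref{thm:upper} rests on three lemmas. Let $V(\delta,R)$ be the cost of the sequence $A-S$ during one epoch that satisfies \eqref{eq:admissible}. Because of the zero padding, this cost counts any backlog left at the end of the epoch as if it stayed forever. The constants in the lemmas do not depend on $K_0$. We fix $K_0$ last, so that $\eta$ and $1/K$ are as small as the proofs require.

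The first lemma holds for any relation between $\delta$ and the slackness.

\begin{lemma}\label{lem:any}
Every epoch satisfies $V(\delta,R)\le CK/\delta$.
\end{lemma}

The second lemma treats an epoch whose resolution is \emph{matched} to the slackness.

\begin{lemma}\label{lem:matched}
Suppose that $\mu^\star\ge\lambda+\eps$ and $\delta/\eta\le\eps\le R^2\delta$. Then
\[
(i)\ \ \Pr\{\text{the epoch ever ends}\}\le C(\delta/\eps)^2,\qquad(ii)\ \ V(\delta,R)\le\big(c_\star\lambda(1-\lambda)+C\eta\big)\frac K\eps .
\]
\end{lemma}

The constant in (ii) comes from a fluid model of the search. The backlog grows at pace $x$ until a server is accepted at time $\tau$. If that server is $k^\star$, the backlog then drains at speed $\eps$. Otherwise we give no credit for draining.

\begin{lemma}\label{lem:fluid}
Let $x,\eps,\rho>0$ and $p\in(0,1]$. Let $\tau$ be exponential with rate $\rho$, let $I$ be an independent Bernoulli variable with mean $p$, and put $q(t)=[x\min(t,\tau)-I\eps(t-\tau)^+]^+$. Then for every $T>0$,
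\[
\frac1T\int_0^T\E q(t)\,dt\le\frac{2c_\star(1-\kappa)\,x\,(\eps+\kappa x)}{p\rho\,\eps}.
\]
\end{lemma}

The calibration makes $p\rho$ at least about $2(1-\kappa)x(\eps+\kappa x)/(K\lambda(1-\lambda))$, so that $x$ cancels. It remains to sum over epochs. The random shift $\xi$ makes the epochs before the first matched one negligible on average.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $K\ge K_0$ and $\eps\le K_0^{-2}$. In the other cases $\min(K,1/\eps)\le K_0^2$, so the claim is only a bound $O(K/\eps)$. It follows by replicating the servers and replacing $\eps$ with $\min(\eps,K_0^{-2})$.

Write $\eta_j=(\ln R_j)^{-1/2}$. Each pair $(\delta_j,R_j)$ satisfies \eqref{eq:admissible}, and
\[
R_j\le R_{j+1}\le R_j^{21/20},\qquad R_j\le\delta_j/\delta_{j+1}\le R_{j+1}.
\]
Hence $\delta_j/\eta_j$ and $d_j/\eta_j$ decrease to zero. Since $d_{j+1}\ge d_j^{21/20}$, we also have
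\begin{equation}\label{eq:etabar}
d_{j+1}\le\eps\quad\Longrightarrow\quad\eta_j\le\bar\eta:=\sqrt{21/\ln\min(K,1/\eps)}.
\end{equation}
Let $r_j$ be the probability, given $\xi$, that epoch $j$ starts. Epochs use fresh samples, so the splitting rule gives $V(A-S)\le\E\sum_jr_jV(\delta_j,R_j)$. Let $j^\star$ be the first $j$ with $\delta_j\le\eta_j\eps$. Then $j^\star\ge2$, because $\delta_1\ge K_0^{-21/20}>\eps$. Moreover $\eta_{j^\star}\le\bar\eta$ by \eqref{eq:etabar}.

\emph{Epochs before $j^\star$.} Let $\ell$ be the last index with $d_\ell>\eta_\ell\eps$; by \eqref{eq:etabar}, $\eta_\ell\le\bar\eta$. The variable $\delta_j$ has density $\eta_j^2/\delta$ on $[d_{j+1},d_j]$. Therefore
\[
\E\sum_{j<j^\star}\frac1{\delta_j}=\sum_{j\le\ell}\int_{d_{j+1}}^{d_j}\mathbf 1\{\delta>\eta_j\eps\}\frac{\eta_j^2}{\delta^2}\,d\delta\le\frac{\eta_\ell}\eps+\sum_{j<\ell}\frac{\eta_j^2}{d_{j+1}}\le\frac{\eta_\ell}\eps+\frac{2\eta_{\ell-1}^2}{d_\ell}\le\frac{4\bar\eta}\eps,
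\]
where we used that the terms $\eta_j^2/d_{j+1}$ at least double with $j$. By Lemma~\ref{lem:any}, these epochs contribute at most $C\bar\eta K/\eps$.

\emph{Epochs from $j^\star$ on.} For $j\ge j^\star$, Lemma~\ref{lem:matched} applies to epoch $j$ with $\eps_j=\min(\eps,R_j^2\delta_j)$ in place of $\eps$. We have $\eps_{j^\star}=\eps$, since $\eps<\delta_{j^\star-1}/\eta_{j^\star-1}\le R_{j^\star}\delta_{j^\star}/\eta_{j^\star}\le R_{j^\star}^2\delta_{j^\star}$. Also $\delta_j\le\eta_j\eps_j$ and $\delta_j\le\eps_{j+1}$, so part (i) gives
\[
\frac{r_{j+1}}{\eps_{j+1}}\le C\,\frac{\delta_j}{\eps_j}\cdot\frac{\delta_j}{\eps_{j+1}}\cdot\frac{r_j}{\eps_j}\le C\eta_{j^\star}\frac{r_j}{\eps_j}.
\]
Since $C\eta_{j^\star}\le1/2$, summing yields $\sum_{j\ge j^\star}r_j/\eps_j\le(1+C\eta_{j^\star})/\eps$. By part (ii), these epochs contribute at most $(c_\star\lambda(1-\lambda)+C\bar\eta)K/\eps$. The theorem now follows from \eqref{eq:steps}.
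\end{proof}

\begin{remark}
The constant $K_0$ that our proof needs is very large, and the error term in Theorem~\ref{thm:upper} decays slowly. The policy identifies the limiting value. We make no claim that it outperforms \textsc{UCB} on systems of moderate size.
\end{remark}

\subsection{Queue length bound in an arbitrary epoch (Lemma~\ref{lem:any})}

We first show that an alarm keeps the backlog small, whatever the drift of its stream.

\begin{lemma}\label{lem:alarm}
Let $X_1,X_2,\dots$ be i.i.d., at most $1$, and contained in an interval of length $2$. Let $\zeta$ be the ringing time of their alarm. Then (i) $\E W_{n\wedge\zeta}(X)\le CL/\delta$ for every $n$, and (ii) if $\E X_1\le-2\delta$, then $\Pr\{\zeta<\infty\}\le e^{-2L}$.
\end{lemma}

\begin{proof}
Part (ii) is Fact~\ref{fact:walk} applied to $X_i+\delta$. For (i), let $y=\E X_1$ and $M_n=\sum_{i\le n}(X_i-y)$.

If $y\ge-\delta/2$, Wald's identity gives $\E\zeta\le2(L/\delta+2)/(y+\delta)$. By Fact~\ref{fact:doob}, $\E\max_{n\le\zeta}W_n\le y^+\E\zeta+4\sqrt{\E\zeta}\le CL/\delta$.

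If $y<-\delta/2$, we use $W_{n\wedge\zeta}\le W_n+W_\zeta\mathbf 1\{\zeta<\infty\}$. Fact~\ref{fact:walk} gives $\E W_n\le1/\delta$. The variable $W_\zeta$ is a maximum of sums over windows $(k,\zeta]$. The windows with $k\ge\zeta'$ involve only samples after the stopping time $\zeta'$. Their maximum therefore has conditional mean at most $1/\delta$, by the same fact. A window with $k<\zeta'$ has length at least $\zeta/2$, so its sum is at most
\[
M_\zeta-M_k-\delta\zeta/4\le\sup_i(M_i-\delta i/8)+\sup_i(-M_i-\delta i/8).
\]
The right-hand side has mean at most $8/\delta$, again by Fact~\ref{fact:walk}.
\end{proof}

We measure lower-order terms in units of $\Gamma=K^{2/3}/\delta$. Since $R^6\le K^{3/10}$ and $1/\eta\le\sqrt{\ln K}$,
\begin{equation}\label{eq:small}
\sqrt{Kn_0}+L/\delta+h+R^3\bar gLn_0/\eta^3\le C\Gamma .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:any}]
In stages 2 and 3, write $A-S=(A-\bl)+(\bl-S)$. This splits the increments of the epoch into four parts.

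\emph{(a) The sequence $A-S$ in the estimation stage.} When server $k$ is used, the conditional mean of the increment is at most $\mu^\star-\mu_k$. By Facts~\ref{fact:doob} and~\ref{fact:moss}, the cost is at most $49\sqrt{Kn_0}+4\sqrt{n_0}$.

\emph{(b) The sequence $A-\bl$ in stages 2 and 3.} Given $\bl$, the length these stages would have without the alarm is independent of their arrivals. Conditioning on that length and applying Lemma~\ref{lem:alarm}(i) bounds the cost by $CL/\delta$.

\emph{(c) The sequence $\bl-S$ in the calibration stage.} In a trial with offset $g$, \eqref{eq:theta} gives $\bl-S_i\le g+(\theta-S_i)$. Since $\theta\le2$, we have $Z_n\ge-(h+2)$ for $n\le N$. We also have $Z_n\le2n_0\bar g$ for $n<N$. So $\theta-S_i$ sums to at most $h+2$ over an initial segment of a trial, and to at most $h+2+2n_0\bar g$ over any segment. A window enters at most one trial partway. Hence, along any run of consecutive trials,
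\begin{equation}\label{eq:charge}
W_n(\bl-S)\le(h+2)k(n)+\sum_{i\le n}g_i+2n_0\bar g,
\end{equation}
where $k(n)$ counts the trials begun by step $n$, and $g_i$ is the offset in use at step $i$. The first two terms are at most the total charge of those trials. A charge is at most $(h+2)\bar g(N+1/\bar g)$, so the total charge of the calibration is at most
\[
(\lceil R^3\rceil+1)(h+2)\bar g\,(Ln_0/\eta^2+n_0+1/\bar g)\le C\Gamma .
\]

\emph{(d) The sequence $\Xm$,} which consists of $\bl-S$ in the search stage followed by $A-S$ in the commitment stage. By (a)--(c), \eqref{eq:small} and the splitting rule,
\begin{equation}\label{eq:main}
V(\delta,R)\le V(\Xm)+C\Gamma .
\end{equation}
Let $\Theta$ be the length of the search stage, and put $Y_n=W_{n\wedge\Theta}(\Xm)$. Let $\Wc_n$ be the value of $W_{(n-\Theta)^+}$ on the increments of the commitment stage, or zero if there is no such stage. The total charge of the search exceeds $K/\delta$ by at most one charge. Thus subadditivity, \eqref{eq:charge} and Lemma~\ref{lem:alarm}(i) give, respectively,
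\begin{equation}\label{eq:crude}
W_n(\Xm)\le Y_n+\Wc_n,\qquad Y_n\le K/\delta+C\Gamma,\qquad\E\Wc_n\le C\Gamma .
\end{equation}
The lemma follows because $\Gamma\le K/\delta$.
\end{proof}

\subsection{Queue length bound in a matched epoch (Lemma~\ref{lem:matched})}

Assume the hypotheses of Lemma~\ref{lem:matched}, and put $v=\lambda(1-\lambda)+\eta$. By \eqref{eq:admissible},
\begin{equation}\label{eq:scales}
R\eps\le\bar g,\qquad\eps+\bar g\le3R^{-17}\le\eta^3/2,\qquad\Gamma\le K^{23/30}/\eps\le C\eta K/\eps,\qquad1/K\le(\delta/\eps)^2 .
\end{equation}
Even the fastest server may be accepted only rarely in a single trial. The next lemma therefore controls all errors relative to that small probability.

\begin{lemma}\label{lem:trial}
Suppose $\bl\in[\lambda+2\delta,\lambda+4\delta]$. Let $a_k$ be the probability that a trial with offset $g$ draws server $k$ and accepts it. Then
\[
(i)\ \ a_{k^\star}\ge(1-C\eta)\frac{2h(\eps+g)}{Kv},\qquad(ii)\ \ a_k\le e^{-4L}a_{k^\star}\ \text{ whenever }\mu_k\le\bl .
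\]
\end{lemma}

\begin{proof}
Condition on $\tilde g$. Acceptance is an increasing event in $(S_1,\dots,S_{n_0})$, so its probability is nondecreasing in the rate of the server drawn.

For (i), we may thus take the rate to be $\mu_+=\lambda+\eps$. By \eqref{eq:theta}, $\mu_+-\theta\ge\eps+g-6\delta\ge(1-6\eta)(\eps+g)$. Let $\gamma=2(1-6\eta)(\eps+g)/v$. By \eqref{eq:scales} we have $\gamma\le\eta^2$. Hence $\gamma h\le\eta$ and $\mu_+(1-\mu_+)e^\gamma\le\lambda(1-\lambda)+\eps+\gamma\le v$. Using $e^y\le1+y+y^2e^{|y|}/2$, we get
\[
\ln\E e^{-\gamma(S_i-\theta)}\le-\gamma(\mu_+-\theta)+v\gamma^2/2\le0 .
\]
So $e^{-\gamma Z_n}$ is a supermartingale, and the event $\{Z_n>-h\text{ for all }n\le n_0\}$ has probability at least $1-e^{-\gamma h}\ge(1-\eta)\gamma h$.

Next, the event $\{Z_{n_0}\ge n_0(\tilde g+\delta)\}$ says that the average of the $n_0$ outcomes is at least $\bl+2\delta$. As $\bl+2\delta\le\mu_+-\delta$, Hoeffding's inequality gives it probability at least $1-e^{-2L}$. Both events are increasing, and together they imply acceptance. Fact~\ref{fact:harris} yields $Ka_{k^\star}\ge(1-e^{-2L})(1-\eta)\gamma h$, which proves (i).

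For (ii), it suffices by monotonicity to compare the rates $\bl$ and $\mu'=\bl+\delta<\mu^\star$. An accepting path with $n$ steps and $s$ successes satisfies $s\ge n\theta+n_0(\tilde g+\delta)\ge n\mu'+n_0\delta$. Its log-likelihood ratio of $\mu'$ to $\bl$ is
\[
n\,\kl(\mu',\bl)+(s-n\mu')\ln\frac{\mu'(1-\bl)}{\bl(1-\mu')}\ge n_0\delta\cdot4\delta\ge4L,
\]
where $\kl$ is the Bernoulli relative entropy. Summing over accepting paths proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matched}]
We regard each sequence of trials, and each of the two alarm streams, as infinite. The epoch uses only initial segments of them.

\emph{Step 1: calibration.} Given $\bl$, let $m(g)$ be the mean duration of a trial with offset $g$. The random rounding makes $m$ linear between grid points. Let $\mathcal G_0$ be the event that $\bl\in[\lambda+2\delta,\lambda+4\delta]$ and that the durations at every grid point satisfy the bound in Fact~\ref{fact:duration}. By that fact and Hoeffding's inequality,
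\[
\Pr\{\mathcal G_0^c\}\le2e^{-2L}+2(\lceil R^3\rceil+1)e^{-L}\le C/K .
\]

If $k$ trials are run at a grid point $g$, the stopping rule gives $Ln_0/\eta\le\eta k(\hat m(g)+1/\bar g)$. So on $\mathcal G_0$ we have $|\hat m-m|\le\eta(m+\hat m+1/\bar g)$ at the grid points, and by linearity on all of $[0,\bar g]$.

From now on, condition on an outcome of the estimation and calibration in $\mathcal G_0$. Write $g=g_\circ$ and $m=m(g_\circ)$, and define the \emph{pace}
\[
x=\frac{h}{(1-\kappa)m}.
\]
We have $|g\hat m(g)-gm|\le\eta(gm+g\hat m(g)+1)$. The choice of $g_\circ$ gives $g\hat m(g)\le\kappa h/(1-\kappa)=\kappa xm$, with equality if $g<\bar g$. Since $h\ge1$, it follows that
\begin{equation}\label{eq:calibrated}
g\le(1+C\eta)\kappa x,\qquad\text{and}\qquad g\ge(1-C\eta)\kappa x\ \text{ if }g<\bar g .
\end{equation}

\emph{Step 2: the epoch rarely ends.} Let $N_1,N_2,\dots$ be the durations of the search trials. Let $\nu$ be the index of the first one that accepts, and let $I$ indicate that it accepts $k^\star$. Put $a=\sum_ka_k$. Then $\nu$ is geometric with parameter $a$, and $I$ is independent of $\nu$ with mean $a_{k^\star}/a$. Lemma~\ref{lem:trial}(i) gives $a\ge h(\eps+g)/K$.

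Suppose the $N_i$ satisfy the bound in Fact~\ref{fact:duration}. Since $gm\le Ch$ by \eqref{eq:calibrated}, the total charge of the first $\nu$ trials is then at most
\begin{equation}\label{eq:total}
(h+2)\nu+g\big((1+\eta)\nu m+Ln_0/\eta\big)\le C_1h\nu+C\Gamma
\end{equation}
for an absolute constant $C_1$. Let $\mathcal G$ be the event that all of the following hold:
\begin{itemize}
\item the $N_i$ satisfy the bound in Fact~\ref{fact:duration};
\item the server accepted in trial $\nu$ has a rate above $\bl$;
\item neither alarm ever rings on its stream;
\item $\nu\le K/(2C_1h\delta)$.
\end{itemize}
By Fact~\ref{fact:duration}, Lemma~\ref{lem:trial}(ii), Lemma~\ref{lem:alarm}(ii) and \eqref{eq:scales},
\[
\Pr\{\mathcal G^c\}\le2e^{-L}+Ke^{-4L}+2e^{-2L}+e^{1-\eps/(2C_1\delta)}\le C(\delta/\eps)^2 .
\]
On $\mathcal G$, the charge \eqref{eq:total} is below $K/\delta$. So $\Theta=N_1+\dots+N_\nu$, and the epoch never ends. Together with the bound on $\Pr\{\mathcal G_0^c\}$, this proves (i).

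By \eqref{eq:crude}, the outcomes outside $\mathcal G_0\cap\mathcal G$ add at most $C(K/\delta)(\delta/\eps)^2+C\Gamma\le C\eta K/\eps$ to $\E W_n(\Xm)$. It remains to bound the contribution of $\mathcal G$.

If $g=\bar g$, then \eqref{eq:charge} and \eqref{eq:total} give $Y_n\le C_1h\nu+C\Gamma$ on $\mathcal G$, while $\E[h\nu]\le K/\bar g\le K/(R\eps)$. By \eqref{eq:crude}, the contribution is at most $C\eta K/\eps$. So assume $g<\bar g$. Then $x\le C\bar g$ by \eqref{eq:calibrated}.

\emph{Step 3: comparison with the fluid model.} Put $\tau_0=(1+\eta)(\nu-1)m$ and $w=3Ln_0/\eta$. By \eqref{eq:small}, $(x+\eps)w\le C\Gamma$. On $\mathcal G$, Fact~\ref{fact:duration} and $m\le n_0$ give $\Theta\le\tau_0+w$. For $1\le n\le\Theta$, the same fact gives $n\ge(1-\eta)(k(n)-1)m-Ln_0/\eta$, and also $k(n)\le\nu$. Hence
\[
k(n)\,m\le(1+2\eta)\min(n,\tau_0)+w,\qquad n\le\min(n,\tau_0)+w .
\]
Insert these bounds in \eqref{eq:charge}, and use \eqref{eq:calibrated} and $h+2=(1+2\eta)(1-\kappa)xm$. We obtain, on $\mathcal G$ and for all $n$,
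\[
Y_n\le x'\min(n,\tau_0)+C\Gamma,\qquad\text{where }x'=(1+C\eta)x .
\]

Let $X_1,X_2,\dots$ be the commitment stream. Put $\eps'=(1-\eta)\eps$, and let $\Xi=\sup_{s\ge0}\sum_{i\le s}(X_i+\eps')$ if $I=1$ and $\Xi=0$ otherwise. When $I=1$, the summands have mean at most $-\eta\eps\le-\delta$, so $\E\Xi\le1/\delta$ by Fact~\ref{fact:walk}. On $\mathcal G$ we have $W_{\Theta+s}(\Xm)=\max\{Y_\Theta+\sum_{i\le s}X_i,\ \Wc_{\Theta+s}\}$. We use this identity when $I=1$, and \eqref{eq:crude} when $I=0$. Since $(n-\Theta)^+\ge(n-\tau_0)^+-w$, we find that on $\mathcal G$,
\begin{equation}\label{eq:compare}
W_n(\Xm)\le\big[x'\min(n,\tau_0)-I\eps'(n-\tau_0)^+\big]^++\Xi+\Wc_n+C\Gamma .
\end{equation}

The right-hand side is nonnegative, so we may drop the restriction to $\mathcal G$ when taking expectations. Its last three terms have mean at most $C\Gamma$. Its first term is nondecreasing in $\tau_0$. As $\Pr\{\nu-1>y\}\le e^{-ay}$, we may replace $\tau_0$ by an exponential variable of rate $\rho=a/((1+\eta)m)$, independent of $I$. Replacing the average over $n\le T$ by the average over $[0,T]$ costs at most $x'\le C\Gamma$. By Lemma~\ref{lem:fluid} with $p=a_{k^\star}/a$, the latter average is at most
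\[
\frac{2c_\star(1-\kappa)x'(\eps'+\kappa x')(1+\eta)m}{a_{k^\star}\,\eps'}\le(1+C\eta)\frac{2c_\star h(\eps+g)}{a_{k^\star}\,\eps}\le(1+C\eta)\frac{c_\star vK}\eps .
\]
The first inequality uses $(1-\kappa)xm=h$ and \eqref{eq:calibrated}, and the second uses Lemma~\ref{lem:trial}(i). With \eqref{eq:main} and \eqref{eq:scales}, this proves (ii).
\end{proof}

\subsection{Queue length bound in the fluid model (Lemma~\ref{lem:fluid})}\label{sec:fluid}

For $b\in[0,1]$, define
\[
f_b(t)=\int_0^te^{-(t-s)}e^{-bs}\,ds,\qquad\psi_b(u)=\frac1u\int_0^uf_b(t)\,dt .
\]
For $b<1$ we have $f_b(t)=(e^{-bt}-e^{-t})/(1-b)$, so the objective in \eqref{eq:cstar} equals $2b(1-b)\psi_b(u)$. It is positive and at most $\min\{2b(1-b),u,2/u\}$. Its maximum is therefore attained in the interior.

The first lemma is the reason why one value of $\kappa$ serves every ratio $x/\eps$.

\begin{lemma}\label{lem:saddle}
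We have $0<\kappa<1/2$. Moreover, for all $b\in(0,1)$ and $u>0$,
\[
b\,\psi_b(u)\le2c_\star(1-\kappa)\big(\kappa+(1-\kappa)b\big).
\]
\end{lemma}

\begin{proof}
Let $E_1,E_2$ be independent standard exponentials, and let $F(\alpha,\beta)=\Pr\{E_1/\alpha+E_2/\beta\le1\}$. The density of $E_1+E_2/b$ is $bf_b$, so $b\psi_b(u)=F(u,bu)/u$. Thus $(\alpha_\star,\beta_\star)=(u_\star,b_\star u_\star)$ maximizes $2(\alpha-\beta)F(\alpha,\beta)/\alpha^2$ over $\alpha>\beta>0$, with value $c_\star$. At this point the first-order conditions are
\[
\frac{\partial\ln F}{\partial\ln\alpha}=2-\frac1{1-b_\star}=2\kappa,\qquad\frac{\partial\ln F}{\partial\ln\beta}=\frac{b_\star}{1-b_\star}=1-2\kappa .
\]
The second shows $\kappa<1/2$. The first shows $\kappa>0$, because $F=\int_0^1\beta e^{-\beta s}(1-e^{-\alpha(1-s)})\,ds$ has a positive derivative in $\alpha$.

Passing to the variables $\ln E_1$ and $\ln E_2$ gives
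\[
F(e^s,e^t)=\iint\mathbf 1\{e^{y-s}+e^{z-t}\le1\}\,e^{y-e^y}e^{z-e^z}\,dy\,dz .
\]
The integrand is log-concave in $(s,t,y,z)$. By Fact~\ref{fact:prekopa}, $\ln F(e^s,e^t)$ is concave, so it lies below its tangent plane at the maximizer. Write $F_\star=F(\alpha_\star,\beta_\star)$. The tangent bound and the weighted AM--GM inequality give
\[
F(\alpha,\beta)\le F_\star\Big(\frac\alpha{\alpha_\star}\Big)^{2\kappa}\Big(\frac\beta{\beta_\star}\Big)^{1-2\kappa}\le F_\star\Big(\frac{2\kappa\alpha}{\alpha_\star}+\frac{(1-2\kappa)\beta}{\beta_\star}\Big)=\frac{2F_\star}{\alpha_\star}\big(\kappa\alpha+(1-\kappa)\beta\big),
\]
where the equality uses $1/(1-b_\star)=2(1-\kappa)$. Finally, $2F_\star/\alpha_\star=c_\star/(1-b_\star)=2c_\star(1-\kappa)$. Taking $(\alpha,\beta)=(u,bu)$ proves the claim.
\end{proof}

The second lemma shows that accepting other servers does not raise the worst time average. The shorter search makes up for the lost draining.

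\begin{lemma}\label{lem:stall}
For all $b\in(0,1)$, $p\in[0,1]$ and $u>0$,
\[
p^2\psi_b(u)+p(1-p)\psi_0(u)\le\sup_{u'>0}\psi_b(u').
\]
\end{lemma}

\begin{proof}
Put $G(u)=u\psi_0(u)=u-1+e^{-u}$ and $H_b(u)=u(\psi_0(u)-\psi_b(u))$. Integrating $f_b'=e^{-t}-bf_b$ gives $H_b'=b(G-H_b)$. Hence
\[
H_b(u)=b\int_0^uG(u-s)e^{-bs}\,ds,\qquad0<H_b(u)\le buG(u).
\]
We claim that $G^2/(uH_b)$ is nonincreasing in $u$.

Assume the claim for now. The left-hand side of the lemma equals $(pG-p^2H_b)/u$. If $G(u)\ge2H_b(u)$, this is nondecreasing in $p\in[0,1]$, so it is at most $\psi_b(u)$. Otherwise, since $H_b/G\to0$ at zero, there is $u'<u$ with $G(u')=2H_b(u')$. Then
\[
\frac{pG(u)-p^2H_b(u)}u\le\frac{G(u)^2}{4uH_b(u)}\le\frac{G(u')^2}{4u'H_b(u')}=\frac{G(u')-H_b(u')}{u'}=\psi_b(u').
\]

The claim says that $2G'/G\le1/u+H_b'/H_b$. We first reduce it to $b=1$. The ratio $H_b'(u)/H_b(u)$ is the mean of $(G'/G)(u-s)$ under the density on $(0,u)$ proportional to $G(u-s)e^{-bs}$. Since $GG''-G'^2=(u+1)e^{-u}-1<0$, the function $(G'/G)(u-s)$ increases in $s$. Raising $b$ multiplies the density by a decreasing function of $s$, which lowers the mean. Hence $H_b'/H_b\ge H_1'/H_1$.

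For $b=1$ we have $H_1(u)=u-2+(u+2)e^{-u}$, and expanding gives
\[
e^{2u}\big(GH_1+uGH_1'-2uG'H_1\big)=2e^{2u}-(u^3-u^2+4u+4)e^u+u^2+4u+2 .
\]
On the right, the coefficient of $u^n/n!$ is zero for $n\le2$. For $n\ge3$ it is $2^{n+1}-P(n)$, where $P(n)=n^3-4n^2+7n+4$. Now $P(3)=16$, and $2P(n)-P(n+1)=n(n-3)(n-4)\ge0$ for integers $n\ge3$. By induction all coefficients are nonnegative, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fluid}]
Let $b=\eps/(x+\eps)$. If $I=1$, then $q(t)=(x+\eps)(\min(t,\tau)-bt)^+$, whose mean is $(x+\eps)\int_{bt}^te^{-\rho s}\,ds=(x/\rho)f_b(\rho t)$. If $I=0$, the mean is $(x/\rho)f_0(\rho t)$. With $u=\rho T$, Lemmas~\ref{lem:stall} and~\ref{lem:saddle} give
\[
\frac1T\int_0^T\E q(t)\,dt=\frac x{p\rho}\big[p^2\psi_b(u)+p(1-p)\psi_0(u)\big]\le\frac x{p\rho}\cdot2c_\star(1-\kappa)\,\frac{\kappa+(1-\kappa)b}b .
\]
The last fraction equals $(\eps+\kappa x)/\eps$.
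\end{proof}

\section{Conclusions}

For one queue with many servers in heavy traffic, the minimax transient cost of learning at arrival rate $\lambda$ is $c_\star\lambda(1-\lambda)K/\eps$ to first order. Knowing the arrival rate and the slackness does not lower it. The constant is the value of an explicit two-variable maximization, and the maximizer determines both the hardest instance and the threshold of an optimal search.

Three questions remain open. We do not know the heavy-traffic constant for a fixed small $K$. The error terms of Theorems~\ref{thm:lower} and~\ref{thm:upper} are far apart, so adaptation may still have a second-order price. Finally, we have not determined exact constants for the multi-queue systems and networks of \cite{FLW}.

\appendix

\section{Proof of the lower bound (Theorem~\ref{thm:lower})}\label{app:lower}

Write $b=b_\star$, $\Delta=\eps/b$, $\sigma^2=\lambda(1-\lambda)$ and $\omega=\ln K/\sqrt K$. The horizon $T=1$ shows that the $\tclq$ is nonnegative. By enlarging $C$, we may therefore assume $K\ge4$ and $\sigma^2>2\Delta$.

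Put $\mu_+=\lambda+\eps$ and $\mu_-=\mu_+-\Delta$; both lie in $(0,1)$. In instance $k$, with law $\mathbb P_k$, server $k$ has rate $\mu_+$ and the others have rate $\mu_-$. Under the auxiliary law $\mathbb P_0$, all servers have rate $\mu_-$. Since $y(1-y)\ge\sigma^2-\Delta$ on $[\mu_-,\mu_+]$,
\[
\kl(\mu_-,\mu_+)=\int_{\mu_-}^{\mu_+}\frac{y-\mu_-}{y(1-y)}\,dy\le K\rho,\qquad\text{where }\rho=\frac{\Delta^2}{2K(\sigma^2-\Delta)}.
\]
Let $n_k(t)$ count the periods up to $t$ in which server $k$ is used. Draw $k^\star$ uniformly, run $\pi$ on instance $k^\star$, and let $B(t)=t-n_{k^\star}(t)$. Below, $\Pr$ and $\E$ refer to this mixture.

\begin{lemma}\label{lem:fano}
For every integer $t\ge0$ and real $y\in[0,t]$, we have $\Pr\{B(t)+t/\sqrt K+1\ge y\}\ge e^{-\rho y}-C\omega$.
\end{lemma}

\begin{proof}
Let $s=\lfloor y\rfloor$; the case $s=0$ is trivial. Let $\mathcal E_k=\{n_k(s)>s/\sqrt K\}$, and put $\alpha=\frac1K\sum_k\mathbb P_0(\mathcal E_k)$ and $\beta=\frac1K\sum_k\mathbb P_k(\mathcal E_k)$. At most $\sqrt K$ of these events can hold together, so $\alpha\le K^{-1/2}\le1/2$.

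By the chain rule, the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_k$ on the first $s$ periods is $\E_0[n_k(s)]\,\kl(\mu_-,\mu_+)$. As in \cite{GMS}, joint convexity and data processing give
\[
\kl(\alpha,\beta)\le\frac1K\sum_k\E_0[n_k(s)]\,\kl(\mu_-,\mu_+)\le\rho s .
\]
On the other hand, $\kl(\alpha,\beta)\ge(1-\alpha)\ln\frac1{1-\beta}-\mathrm{Ent}(\alpha)$, where the binary entropy $\mathrm{Ent}(\alpha)$ is at most $C\omega$. Hence
\[
1-\beta\ge\exp\Big(-\frac{\rho s+\mathrm{Ent}(\alpha)}{1-\alpha}\Big)\ge e^{-\rho s}\big(1-2\alpha\rho s-2\,\mathrm{Ent}(\alpha)\big)\ge e^{-\rho y}-C\omega .
\]
With probability $1-\beta$ the event $\mathcal E_{k^\star}$ fails, and then $B(t)\ge B(s)\ge s-t/\sqrt K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The drift $\lambda-\mu_{J(t)}$ equals $-\eps$ when $J(t)=k^\star$. In all other periods, including idle ones, it is at least $\Delta-\eps$. So $Q(t+1)\ge\Delta(B(t)-bt)+M_t$, where $M$ is a martingale with $\E M_t^2\le t$. Since also $Q(t+1)\ge0$, Lemma~\ref{lem:fano} gives
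\[
\E Q(t+1)\ge\Delta\,\E(B(t)-bt)^+-\sqrt t\ge\varphi(t)-C\omega\Delta t-\Delta-\sqrt t,\qquad\varphi(t)=\Delta\int_{bt}^te^{-\rho y}\,dy .
\]

Take $T=\lceil u_\star/\rho\rceil$. For $t\le T-1$ we have $t\le CK/\eps^2$, so the error terms total at most $C\omega K/\eps$. The function $\varphi$ is $\Delta$-Lipschitz. Its average over $t=0,\dots,T-1$ is thus within $\Delta$ of its average over $[0,u_\star/\rho]$, which equals
\[
\frac\Delta\rho\cdot\frac{1-e^{-bu_\star}-b(1-e^{-u_\star})}{bu_\star}=\frac\Delta\rho\cdot\frac{c_\star}{2b}=\frac{c_\star(\sigma^2-\Delta)K}\eps .
\]
By \eqref{eq:steps} and Fact~\ref{fact:walk}, the expected time-averaged queue length under $\pi^\star$ is at most $1+1/(2\eps)$. Averaged over the $K$ instances, the excess of $\pi$ at horizon $T$ is therefore at least $(c_\star\sigma^2-C\eps-C\omega)K/\eps$. Some instance attains at least this average.
\end{proof}

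\section{Some useful known results}

\begin{fact}\label{fact:walk}
Let $X_1,X_2,\dots$ be i.i.d.\ in an interval of length $2$, with mean at most $-d<0$. Let $\Xi=\sup_{n\ge0}\sum_{i\le n}X_i$. Then $\Pr\{\Xi\ge y\}\le e^{-2dy}$ for $y\ge0$, and $\E W_n(X)\le\E\Xi\le1/(2d)$ for every $n$.
\end{fact}

\begin{proof}
Hoeffding's lemma gives $\E e^{2dX_i}\le1$. The tail bound is then the maximal inequality for nonnegative supermartingales. By reversing the order of the summands, $W_n(X)$ has the law of $\max_{k\le n}\sum_{i\le k}X_i$.
\end{proof}

\begin{fact}\label{fact:doob}
Let $X$ be adapted, with conditional means $y_i$ and conditional variances at most $1$. For any stopping time $\zeta$,
\[
\E\max_{n\le\zeta}W_n(X)\le\E\sum_{i\le\zeta}y_i^++4\sqrt{\E\zeta}.
\]
\end{fact}

\begin{proof}
With $M_n=\sum_{i\le n}(X_i-y_i)$, we have $W_n\le\sum_{i\le n}y_i^++2\max_{k\le n}|M_k|$. Apply Doob's $L^2$ inequality.
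\end{proof}

\begin{fact}\label{fact:duration}
Let $N_1,N_2,\dots$ be i.i.d.\ in $[0,n_0]$ with mean $m$, and let $\eta\in(0,1]$ and $L>0$. With probability at least $1-2e^{-L}$,
\[
\Big|\sum_{i\le k}N_i-km\Big|\le\eta km+Ln_0/\eta\qquad\text{for all }k\ge0 .
\]
\end{fact}

\begin{proof}
From $e^y\le1+y+y^2$ for $|y|\le1$, we get $\E\exp(\pm\eta(N_i-m)/n_0)\le\exp(\eta^2m/n_0)$. Apply the maximal inequality to the two resulting supermartingales.
\end{proof}

\begin{fact}[\cite{AB}]\label{fact:moss}
Consider a stochastic bandit with $K\ge2$ arms, rewards in $[0,1]$, and a known horizon $n$. The arms $k_1,\dots,k_n$ chosen by the algorithm MOSS satisfy $\E\sum_{i\le n}(\mu^\star-\mu_{k_i})\le49\sqrt{Kn}$.
\end{fact}

\begin{fact}[\cite{Har}]\label{fact:harris}
If $\mathcal A$ and $\mathcal B$ are increasing events of finitely many independent Bernoulli variables, then $\Pr\{\mathcal A\cap\mathcal B\}\ge\Pr\{\mathcal A\}\Pr\{\mathcal B\}$.
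\end{fact}

\begin{fact}[\cite{Pre}]\label{fact:prekopa}
If $f:\mathbb R^k\times\mathbb R^n\to[0,\infty)$ is log-concave, then so is $s\mapsto\int f(s,y)\,dy$.
\end{fact}

\end{document}
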